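# Square-Root Disclosure for Nash Equilibrium Synthesis in Determined Two-Player Games with Independent Private Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much players must disclose about their partially ordered preferences in order to agree on a pure Nash equilibrium. Consider any determined two-player game with $n$ outcomes, and suppose that one player's preference is drawn from a known distribution, independently of the other's. We give a protocol that always returns an exact equilibrium, punishment strategies included, and exchanges $O(\sqrt{n\log n})$ bits in expectation. The bound does not depend on the size or duration of the game. The protocol uses neither a trusted party nor cryptography, but we do not limit its computation. When the two preferences share $\kappa\le n$ bits of information, the cost is $O(\sqrt{(1+\kappa)n\log n})$. We show that some games force a disclosure of $\Omega(\sqrt{(1+\kappa)n})$ bits even with a trusted mediator, and that without determinacy $\Omega(n)$ bits can be necessary for independent preferences. Finally, for a fixed number $k$ of players, a trusted mediator, and games that always have a pure equilibrium, we show that the optimal disclosure in the worst game is $n^{1-1/k}(1+\kappa)^{1/k}$ up to a logarithmic factor.

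## I. Introduction

Agents who share an environment often want a joint plan that none of them would abandon. Such a plan depends on what each agent wants, and agents may have good reasons to keep this to themselves.

Probine, Kulkarni and Topcu [1] raised this problem for two-player games on graphs, where each player holds a private preorder on $n$ temporal outcomes. Their players exchange winning regions, and a player quits when the next message could expose a secret. The secret is then safe, but the players have no equilibrium. This leaves open how much privacy is possible when the players insist on finishing.

The main obstacle is the equilibrium itself. Each player's strategy must exclude every outcome that would tempt the other player to deviate, and there can be exponentially many possibilities for that set. Known existence proofs give a protocol with $O(n)$ bits, in which a player may announce a set as large as the better half of her ranking.

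We show that about $\sqrt n$ bits suffice when preferences are independent. The players compute an equilibrium for a *proxy ranking*, assembled almost entirely from public samples. Only one short block of the proxy comes from a true preference. The protocol arranges for the equilibrium outcome to fall in this block, which makes the result an equilibrium of the true game.

We make the following contributions.

- For every determined two-player game, we give a protocol that never quits and always returns an exact equilibrium. Its expected length is $O(\sqrt{(1+\kappa)n\log n})$, where $\kappa$ measures the correlation of the preferences and the error in a public prior for one of them (Theorem 1).
- For independent preferences with a correct prior, and a player who scores outcomes independently, we show that the protocol nearly hides each of her pairwise comparisons outside a fixed set of $O(\sqrt{n\log n})$ outcomes (Corollary 1).
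- For $k$-player games that always have a pure equilibrium, we show that a trusted mediator who knows the prior need only disclose $O_k((n\log n)^{1-1/k}(1+\kappa)^{1/k})$ bits (Theorem 2).
- We prove that both bounds are optimal up to logarithmic factors for fixed $k$ and $\kappa\le n$ (Theorem 3), and that determinacy cannot be dropped (Proposition 1).

Our guarantees bound information on average over a prior. They are incomparable with the guarantee of [1], which is deniability of one secret on every input. They are also asymptotic, and the protocol uses very large codebooks. The main text sketches the proofs, and the appendix gives them in full.

### Related Work

**Preferences and games.** Gurvich [2] proved that a finite two-player game form has a pure equilibrium for all preferences exactly when it is determined, or *tight*. Le Roux [3] extended this to infinite strategy sets. The proofs of Le Roux [3] and of Gurvich and Naumova [4] implicitly give the $O(n)$-bit protocol above, which is the best previous general bound we know. Lemma 2 below is their construction.

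**Privacy and equilibrium computation.** Communication lower bounds for equilibria [5], [6], [7] concern worst-case payoffs in normal-form games. Segal [8] characterizes the messages needed to verify a monotonic choice rule by budget sets, which correspond to our deviation sets. Other work studies short coordinating broadcasts [9], differential privacy in large games [10], and privacy relative to a fixed function of the inputs [11]. Our savings come from the freedom to choose among equilibria.

**Set disjointness.** Our rates have counterparts for deciding whether private subsets of an $n$-element set intersect. Babai, Frankl and Simon [12] found the square-root behavior for independent inputs. Bottesch, Gavinsky and Klauck [13] found its dependence on correlation, and [14], [15] treat many players. From [12], [13] we borrow the idea of shrinking a universe with public samples of the other party's input. Our hard distributions are also of the kind used in this literature. These results do not give our upper bounds, since we must search a set of strategy profiles that can be exponential in $n$. For many players we also use the convexity argument for counting complete partite hypergraphs [16], [17].

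## II. Preliminaries

Logarithms have base two, and $[m]=\{1,\dots,m\}$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

### A. Interaction Model

**Definition 1.** A $k$-player *game* consists of nonempty strategy sets $\Pi_1,\dots,\Pi_k$, a finite set $Q$ of outcomes, and a map $\mathsf{out}:\prod_i\Pi_i\to Q$.

Throughout, $n=|Q|\ge2$ and $\ell=\lceil\log n\rceil$. There are two players unless we say otherwise.

**Games on graphs.** In the *games with termination* of [1], each state of a finite labeled graph belongs to one player, who either follows an edge or terminates. A semi-automaton with state set $Q$ reads the labels, and its state at termination is the outcome. The set $\Pi_i$ contains the *proper* strategies. These are the strategies under which no non-terminating play visits player $i$'s states infinitely often. Our upper bounds use only Definition 1. Our lower bounds use games with termination in which the automaton stores the last label.

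**Determinacy.** A player *forces* $T\subseteq Q$ if one of her strategies gives an outcome in $T$ against every opposing strategy.

**Definition 2.** A two-player game is *determined* if, for every $T\subseteq Q$, player 1 forces $T$ or player 2 forces $Q\setminus T$.

Finite-horizon turn-based games are determined. So are infinite turn-based games whose plays are divided into finitely many Borel outcomes [18], such as the truth values of a list of LTL formulas.

A game with termination need not be determined. It is determined if passing control never changes the automaton state, as in the package hand-overs of [1]. Indeed, let $T$ be the set of outcomes at which the first mover can terminate before passing control. She forces each element of $T$, and her opponent forces $T$ by terminating at his first turn.

### B. Preference Modeling

A preference is a preorder $E$ on $Q$, with strict part $\succ_E$. The strict upper closure of $q$ is $\{q\}^\uparrow_E=\{x:x\succ_E q\}$.

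A *ranking* lists all outcomes from best to worst, and we regard it as a preorder. For each preorder $E$, we fix a ranking $\lambda(E)$ that lists $x$ before $y$ whenever $x\succ_E y$.

## III. Problem Formulation

**Nash equilibrium.** The *deviation set* of player $i$ at a strategy profile $\pi$ is
$$D_i(\pi)=\{\mathsf{out}(\pi_i',\pi_{-i}):\pi_i'\in\Pi_i\}.$$
It depends only on the other players' strategies $\pi_{-i}$.

**Definition 3.** A profile $\pi$ is a *Nash equilibrium* (NE) for preferences $(E_i)_i$ if $D_i(\pi)\cap\{\mathsf{out}(\pi)\}^\uparrow_{E_i}=\emptyset$ for every $i$. A game is *solvable* if it has an NE for all preferences.

With two players, solvability is equivalent to determinacy [2], [3]. With any number of players, finite-horizon turn-based games are solvable by backward induction.

**Privacy.** The preferences have a joint distribution $P$ with marginals $P_i$. In a protocol, the players exchange bits over a public channel. The transcript $M$ determines when the protocol ends and which profile it returns.

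The *disclosure* of player $i$ is $I(E_i;M\mid E_{-i})$, the information that the others gain about her preference. Transcripts form a prefix-free set, so
$$I(E_i;M\mid E_{-i})\le H(M)\le\mathbb E|M|.\tag{1}$$
The entropy $H(M)$ also bounds what an eavesdropper learns about all the preferences together.

**Assumption 1.** The game and a reference distribution $\mu$ for $E_1$ are common knowledge. Each preference is known only to its owner, and the players follow the protocol.

We need no prior for player 2, and $\mu$ need not be correct. Our bounds depend on
$$\kappa=\mathrm{KL}(P\,\|\,\mu\times P_2)=I(E_1;E_2)+\mathrm{KL}(P_1\|\mu).\tag{2}$$
Thus $\kappa=0$ when $E_1$ has law $\mu$ and is independent of $E_2$.

**Problem 1.** Design a protocol that returns an NE whenever one exists and has the least possible disclosure.

## IV. Nash equilibrium synthesis

### A. Disclosure without Determinacy

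Probine et al. [1] use a two-state cycle, in which each player wants the other to terminate, to show that equilibria may fail to exist. The same cycle can make privacy impossible.

**Proposition 1.** *For every $m\ge1$, there is a game with termination that has $2m+3$ outcomes, a fixed preference $E_2$, and preferences $E_1^w$ for $w\in\{0,1\}^m$, with the following property. An NE exists for every $w$, and player 2's strategy in any NE determines $w$.*

*Proof sketch.* The cycle rules out every equilibrium outcome except one goal. To reach the goal, player 2 must steer around $m$ exits that tempt player 1. □

For uniform $w$ the preferences are independent, yet every solution to Problem 1 discloses all $m$ bits of $E_1$. For the rest of this section, we assume that the game is determined.

### B. Synthesizing Nash Equilibria via Proxy Rankings

Fix a block length $t\in[n]$ and let $r=\lceil n/t\rceil$. For $R\subseteq Q$, let $\mathsf{top}_t(E,R)$ be the list of the first $\min(t,|R|)$ elements of $R$ in $\lambda(E)$.

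The *merge* of preorders $E^1,\dots,E^r$ is the ranking $b_1b_2\cdots b_r$ with blocks
$$b_j=\mathsf{top}_t\big(E^j,\;Q\setminus(b_1\cup\dots\cup b_{j-1})\big).$$

**Example 1.** With $t=2$, the merge of the rankings $3,1,4,2$ and $1,2,3,4$ has blocks $b_1=(3,1)$ and $b_2=(2,4)$.

At an outcome in block $j$, the merge is at least as demanding as any preference that could have supplied that block.

**Lemma 1.** *Let $L=b_1\cdots b_r$ be a merge, and let $E$ be any preorder with $b_j=\mathsf{top}_t(E,Q\setminus(b_1\cup\dots\cup b_{j-1}))$. Then $\{q\}^\uparrow_E\subseteq\{q\}^\uparrow_L$ for every $q\in b_j$.*

Once a ranking for player 1 is public, player 2 can specify an equilibrium by naming one outcome.

**Lemma 2** ([3], [4])**.** *For each ranking $L$, there are a nonempty set $A(L)\subseteq Q$ and profiles $\pi(L,q)$ for $q\in A(L)$, such that $\pi=\pi(L,q)$ satisfies*
$$\mathsf{out}(\pi)=q,\qquad D_1(\pi)\cap\{q\}^\uparrow_L=\emptyset,\qquad D_2(\pi)\subseteq A(L).$$
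*The profile $\pi(L,q)$ depends only on $q$, $A(L)$ and $\{q\}^\uparrow_L$.*

Let $\mathsf{ch}(L,E_2)$ be the first element of $A(L)$ in $\lambda(E_2)$. By Lemmas 1 and 2, it suffices to find a merge $L$ such that player 1's true preference supplies the block containing $\mathsf{ch}(L,E_2)$.

The difficulty is that inserting her block changes $A(L)$, and may move player 2's choice to another block. We show that player 2 can nevertheless pick a suitable place for the block before he sees it.

**The tree of merges.** Let $\mathbf L$ be the merge of $r$ independent samples from $\mu$. The prefixes $u=b_1\cdots b_j$ of positive probability form a tree of depth $r$, whose leaves are rankings. Let $R(u)$ be the set of outcomes missing from $u$. Given that $\mathbf L$ passes through $u$, its next block is distributed as $\mathsf{top}_t(E,R(u))$ with $E\sim\mu$.

Player 2 privately gives each leaf $L$ a *color* $J(L)\in[r]$, the index of the block containing $\mathsf{ch}(L,E_2)$. Fix an integer $s\ge1$ and put $\gamma=2^{-rs}/(r+1)$.

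**Definition 4.** A node $v$ of depth $j\ge1$ is *usable* if $\Pr[J(\mathbf L)=j\mid v]\ge\gamma$. A node $u$ of depth less than $r$ is a *pivot* if, given $u$, the next node is usable with probability at least $1-2^{-s}$.

**Lemma 3.** *For every coloring of the leaves by $[r]$, the path of $\mathbf L$ contains a pivot with probability at least $\gamma$.*

*Proof sketch.* Until it meets a pivot, the path avoids usable nodes with probability at least $2^{-s}$ per step. However, every leaf has a color, so the paths that avoid all usable nodes have total probability at most $r\gamma$. □

A ranking takes about $n\log n$ bits to write down. Player 2 only needs to exhibit some ranking in an event of probability $\gamma$, which takes about $\log(1/\gamma)$ bits.

**Lemma 4.** *One can assign to each node $v$ a list $C(v)$ of $n^2/\gamma$ leaves extending $v$, so that the following hold for every $E_2$.*

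1. *Some leaf in $C(\mathrm{root})$ has a pivot on its path.*
2. *If $v$ is usable and has depth $j$, then some leaf in $C(v)$ has color $j$.*

These codebooks do not depend on the true preferences, so we fix them publicly in advance. Algorithm 1 runs phases with increasing $s$. In each phase, player 2 sends $O(rs+\ell)$ bits and player 1 sends at most $t\ell$ bits. The choice of $t$ balances these costs.

> **Algorithm 1. NE synthesis via proxy rankings.**
>
> **For** $s=1,2,4,\dots$ with $s\ell\le n$, set $t=\lceil\sqrt{ns/\ell}\,\rceil$ and run the following phase.
>
> 1. Player 2 names a pivot $u$ by an index into $C(\mathrm{root})$ and a depth.
> 2. Player 1 sends $b=\mathsf{top}_t(E_1,R(u))$.
> 3. Player 2 sends one bit saying whether $ub$ is a usable node.
> 4. If it is, he sends the index of a leaf $L\in C(ub)$ with $q=\mathsf{ch}(L,E_2)\in b$, and he sends $q$. **Return** $\pi(L,q)$.
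>
> **If no phase returns,** let $L=\lambda(E_1)$. Player 1 sends $A(L)$, player 2 sends $q=\mathsf{ch}(L,E_2)$, and player 1 sends $\{q\}^\uparrow_L$. **Return** $\pi(L,q)$.

### C. Completeness and Cost of Algorithm 1

**Theorem 1.** *For every determined two-player game and every reference distribution $\mu$, Algorithm 1 has the following properties.*

1. *For every pair of preorders, it returns an NE after at most $85n$ bits.*
2. *For every $E_2$ and every $\delta\in(0,1/2]$,*
$$\Pr_{E_1\sim\mu}\Big[\,|M|>85\sqrt{n\ell\log(1/\delta)}\,\Big]\le\delta.$$
3. *For every joint distribution $P$, with $\kappa$ as in (2),*
$$\mathbb E_P|M|\le120\sqrt{n\ell\,(2+\kappa)}.$$
*The same quantity bounds the disclosure of each player.*

*Proof sketch.* Lemmas 1 and 2 give correctness. Phase $s$ costs $O(\sqrt{n\ell s})$ bits. By the definition of a pivot, it fails on at most a $2^{-s}$ fraction of player 1's preferences under $\mu$. A change of measure transfers this tail bound to $P$. □

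The protocol does not need to know $\kappa$. Correlation and an inaccurate prior affect its length, but never its correctness.

## V. Privacy guarantees and their limits

### A. Privacy of Pairwise Secrets

The secrets studied in [1] are statements $x\succ_{E_i}y$. A protocol that always finishes cannot protect all of them. If player 1 alone chooses between $x$ and $y$, then any NE reveals that she does not prefer the rejected one. We show that such exceptions are confined to few outcomes.

We say that $E_i$ has *independent scores* if there are independent random variables $(\xi_q)_{q\in Q}$ such that $\xi_x$ and $\xi_y$ determine whether $x\succ_{E_i}y$. Examples are uniform rankings, utilities with independent noise, and the Pareto order on independent vectors of criteria.

**Corollary 1.** *Run Algorithm 1 on a determined game, with $E_1\sim\mu$ independent of $E_2$. Suppose that $E_i$ has independent scores, and let $\varepsilon>0$. There is a fixed set $X$ of at most $170\sqrt{n\ell}/\varepsilon^2$ outcomes such that, for all $x,y\notin X$,*
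$$\mathbb E\,\Big|\Pr[x\succ_{E_i}y\mid M,E_{-i}]-\Pr[x\succ_{E_i}y]\Big|\le\varepsilon.$$

*Proof sketch.* Secrets about disjoint pairs are independent, so the amounts disclosed about them sum to at most $H(M)$. □

### B. More than Two Players

We now allow $k$ players and a trusted mediator, who receives the preferences and announces only a strategy profile. The mediator knows $P$, and $\kappa$ denotes the *total correlation* $\mathrm{KL}(P\,\|\prod_iP_i)$.

The key fact is that every likely set of preference profiles has a sizable part served by a single equilibrium.

**Lemma 5.** *Consider a solvable $k$-player game and a product distribution $\nu$ on preference profiles. Let $\nu(F)\ge2^{-s}$, $t\in[n]$ and $r=\lceil n/t\rceil$. Then some strategy profile is an NE on a subset of $F$ of measure at least*
$$2^{-ksr^{k-1}}\,r^{-k}\,n^{-kt}.$$

*Proof sketch.* Draw $r$ preferences for each player and merge them. An NE for the merges is an NE for one of the $r^k$ combinations of samples, and for all preferences that supply the same blocks. If every NE served too little of $F$, then all $r^k$ combinations would lie in $F$ less often than convexity allows. □

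**Theorem 2.** *For every solvable $k$-player game and every distribution $P$ with total correlation $\kappa$, there is a rule that assigns an NE $\pi$ to each preference profile and satisfies*
$$H(\pi)\le C_k\,(n\ell)^{1-1/k}(1+\kappa)^{1/k},$$
*where $C_k$ depends only on $k$.*

*Proof sketch.* Use Lemma 5 to cover the preference profiles greedily, and change measure as in Theorem 1. □

**Remark 1.** For $k\ge3$, secure pairwise channels let the players simulate the mediator [19]. Any group of fewer than $k/2$ players who follow the protocol then learns nothing beyond its own preferences and $\pi$. Theorem 2 bounds what such a group learns. It does not bound the communication of the simulation.

### C. Optimality

The following lower bound applies to every method of synthesis. It holds even if a trusted mediator tells each player only her own strategy, and even if the method sometimes fails.

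**Theorem 3.** *For each $k\ge2$, there is $c_k>0$ such that the following holds for all sufficiently large $n$ and all $\kappa\in[0,n]$. There are a solvable $k$-player game with termination, having $n$ outcomes and $O_k(n^k)$ states, and a distribution $P$ with total correlation at most $\kappa$, with this property. If a discrete random profile $\pi$ is an NE with probability at least $7/8$, then for some player $i$,*
$$I(E_i;\pi_{-i}\mid E_{-i})\ge c_k\,n^{1-1/k}(1+\kappa)^{1/k}.$$

*Proof sketch.* The players select a candidate using limited vetoes, and each likes a sparse random set of candidates. If nobody is liked by all, then some player must be denied every candidate she likes. The others' strategies then identify $\Omega(n/k)$ candidates whom she does not like. □

For $k=2$ and $\mu=P_1$, Theorems 1 and 3 match up to a factor of $O(\sqrt{\log n})$. Thus, in the worst case over determined games and priors with a given bound on correlation, a trusted party improves on public discussion by at most this factor.

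## VI. Conclusion

We determined, up to a factor of $O(\sqrt{\log n})$, how much two players may have to disclose to reach a pure equilibrium of a determined game. For independent preferences with a known prior, the answer is the square root of the number of outcomes. With a mediator and $k$ players in a solvable game, the exponent is $1-1/k$. We leave open whether the logarithm can be removed, whether polynomial-time players can achieve these bounds, and whether public discussion achieves the exponent $1-1/k$ for $k\ge3$.

# APPENDIX

## VII. Nash synthesis proofs

### A. Proof of Proposition 1

Player 2 owns states $c_1,\dots,c_m$ and $y_2$. Termination at any of these gives outcome $\beta$. Player 1 owns a state $y_1$ with outcome $\alpha$. She also owns a sink $g$ and states $x_{j,e}$ for $j\in[m]$ and $e\in\{0,1\}$, each with an outcome of the same name.

Play starts at $c_1$. Writing $c_{m+1}=g$, the edges are
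$$c_j\to x_{j,e}\to c_{j+1},\qquad c_1\to y_1,\qquad y_1\to y_2\to y_1,\qquad g\to g.$$
The preferences are
$$E_2:\ g\succ\alpha\succ\text{all other outcomes},$$
$$E_1^w:\ \{x_{j,w_j}:j\in[m]\}\succ g\succ\beta\succ\text{all other outcomes}.$$

Suppose that play enters the cycle, and fix a proper strategy for one player. If the opponent always continues, this strategy terminates at some finite time. The opponent can continue until that time and terminate on all longer histories, which is a proper strategy. Hence either player can respond so that the other terminates.

Let $\pi$ be an NE. Player 2 can enter the cycle, so $\alpha\in D_2(\pi)$ and the outcome is $g$ or $\alpha$. If it is $\alpha$, then player 2's first move enters the cycle. This gives $\beta\in D_1(\pi)$, a contradiction.

The outcome is therefore $g$, and the play visits states $x_{1,e_1},\dots,x_{m,e_m}$. These are determined by player 2's strategy, since player 1 has only one way to continue. Player 1 could terminate at each of them, so $e_j=1-w_j$ for all $j$.

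Conversely, let player 2 always move from $c_j$ to $x_{j,1-w_j}$. Let player 1 continue to $g$ and terminate there, and let both terminate in the cycle. Player 2 gets his best outcome, and player 1 can reach no outcome better than $g$. This profile is an NE. ∎

### B. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $q\in b_j$ and $x\succ_E q$. If $x$ lies in an earlier block, then it precedes $q$ in $L$. Otherwise $x$ lies in $Q\setminus(b_1\cup\dots\cup b_{j-1})$ and precedes $q$ in $\lambda(E)$. It then appears before $q$ in $b_j$. ∎

*Proof of Lemma 2.* For each set that a player forces, fix a strategy that forces it. Start with $Q$ and scan $L$ from worst to best. Delete the scanned outcome whenever player 1 forces the set that would remain. Let $A(L)$ be the final set. Player 1 forces it, so it is nonempty.

Let $q\in A(L)$. When $q$ was scanned, the current set was $A(L)\cup\{q\}^\uparrow_L$. Since $q$ was kept, player 1 does not force
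$$T=\big(A(L)\cup\{q\}^\uparrow_L\big)\setminus\{q\}.$$
By determinacy, player 2 forces $Q\setminus T$.

Let $\pi(L,q)$ consist of the fixed strategies for $A(L)$ and $Q\setminus T$. Its outcome lies in $A(L)\setminus T=\{q\}$. Moreover, $D_2\subseteq A(L)$, and $D_1$ avoids $T\supseteq\{q\}^\uparrow_L$. ∎

*Proof of Lemma 3.* Let $v_0,\dots,v_r$ be the nodes on the path of $\mathbf L$. Let $F_j$ be the event that one of $v_0,\dots,v_{j-1}$ is a pivot, or none of $v_1,\dots,v_j$ is usable. The event $F_0$ is certain, and $v_j$ determines whether $F_j$ holds.

Condition on a node $v_j$, with $j<r$, for which $F_j$ holds. If one of $v_0,\dots,v_j$ is a pivot, then $F_{j+1}$ holds. Otherwise none of $v_1,\dots,v_j$ is usable, and $v_j$ is not a pivot. In this case $v_{j+1}$ is unusable with probability greater than $2^{-s}$, and $F_{j+1}$ holds whenever it is unusable. By induction,
$$\Pr[F_r]\ge2^{-rs}=(r+1)\gamma.$$

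Every leaf has a color, so Definition 4 gives
$$\Pr[\text{none of }v_1,\dots,v_r\text{ is usable}]\le\sum_{j=1}^r\Pr[v_j\text{ is unusable and }J(\mathbf L)=j]\le r\gamma.$$
Subtracting the two bounds proves the lemma. ∎

*Proof of Lemma 4.* Fix $v$, and draw $n^2/\gamma$ independent leaves from the law of $\mathbf L$ given $v$. For a fixed $E_2$, the requirement at $v$, if there is one, asks the list to meet an event of probability at least $\gamma$. This follows from Lemma 3 at the root and from Definition 4 elsewhere. The requirement therefore fails with probability at most $(1-\gamma)^{n^2/\gamma}\le e^{-n^2}$.

The coloring depends on $E_2$ only through $\lambda(E_2)$, and $n!\,e^{-n^2}<1$. Hence some list meets the requirement for every $E_2$. ∎

### C. Proof of Theorem 1

We first record a standard change of measure.

**Lemma 6.** *Let $\nu$ and $P$ be distributions on a finite set, and let $S$ be a function on this set with values in $\{1,2,4,\dots\}$. Suppose that $\nu(S>s)\le2^{-s}$ for all $s\in\{1,2,4,\dots\}$. Then $\mathbb E_PS\le4\,\mathrm{KL}(P\|\nu)+8$.*

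*Proof.* Since $\nu(S=2s)\le2^{-s}$, we have
$$\mathbb E_\nu2^{S/4}\le2^{1/4}+\sum_{s\ge1}2^{-s/2}<4.$$
We may assume that the relative entropy is finite. Jensen's inequality then gives
$$\tfrac14\mathbb E_PS-\mathrm{KL}(P\|\nu)=\mathbb E_P\log\frac{2^{S/4}\,\nu}{P}\le\log\mathbb E_\nu2^{S/4}\le2.\qquad∎$$

*Correctness.* Lemma 4 ensures that player 2 can carry out steps 1 and 4. He takes the first available choice, so the protocol is deterministic.

The returned profile is $\pi(L,q)$ with $q=\mathsf{ch}(L,E_2)$. No element of $A(L)$ is strictly preferred to $q$ under $E_2$. By Lemma 2, player 2 has no profitable deviation.

We also have $\{q\}^\uparrow_{E_1}\subseteq\{q\}^\uparrow_L$. In step 4 this follows from Lemma 1, and in the final exchange it follows from $L=\lambda(E_1)$. By Lemma 2, player 1 has no profitable deviation either. The last sentence of Lemma 2 shows that the final exchange determines the profile.

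*Cost of a phase.* Put $z=\sqrt{n\ell s}$. Since $s\ell\le n$, we have $t\le n$ and $z\ge\max(s,\ell)$. The choice of $t$ gives
$$rs\le(n/t+1)s\le2z,\qquad t\ell\le z+\ell\le2z.$$
A codebook has $n^2(r+1)2^{rs}$ entries, so an index takes at most $rs+3\ell+1$ bits. A depth and an outcome take $\ell$ bits each. The phase therefore costs at most
$$2rs+t\ell+8\ell+3\le17z.$$

Regard the final exchange as phase $s^*$, where $s^*$ is the least power of two with $s^*\ell>n$. It costs $2n+\ell\le3\sqrt{n\ell s^*}$ bits. If $S$ is the phase that returns, a geometric sum gives
$$|M|\le\frac{17}{1-2^{-1/2}}\sqrt{n\ell S}\le60\sqrt{n\ell S}.\tag{3}$$
Since $S\le s^*\le2n/\ell$, this proves part 1.

*Failure probability.* Fix $E_2$ and a phase $s<s^*$. The pivot $u$ that player 2 would name in this phase does not depend on $E_1$. For $E_1\sim\mu$, the node $ub$ therefore has the law of the successor of $u$ on the path of $\mathbf L$. It is unusable with probability at most $2^{-s}$. The event $S>s$ requires it to be unusable, so
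$$\Pr_{E_1\sim\mu}[S>s]\le2^{-s}.\tag{4}$$
This bound is trivial for $s\ge s^*$.

For part 2, apply (3) and (4) to the least power of two $s\ge\log(1/\delta)$. It satisfies $s\le2\log(1/\delta)$.

For part 3, average (4) over $E_2\sim P_2$ and apply Lemma 6 with $\nu=\mu\times P_2$. This gives $\mathbb E_PS\le4(\kappa+2)$. The claims follow from (3), Jensen's inequality and (1). ∎

## VIII. Privacy proofs

### A. Proof of Corollary 1

Let $Y_{xy}$ be the indicator of $x\succ_{E_i}y$. Call an ordered pair $(x,y)$ *exposed* if it violates the stated inequality. By Pinsker's and Jensen's inequalities, an exposed pair satisfies $I(Y_{xy};M,E_{-i})\ge2\varepsilon^2$.

Take a maximal family of exposed pairs with no outcome in common, and let $X$ be the set of their outcomes. Every exposed pair meets $X$. The $|X|/2$ indicators in the family are independent functions of $E_i$, so
$$\varepsilon^2|X|\le\sum_{(x,y)\text{ in the family}}I(Y_{xy};M,E_{-i})\le I(E_i;M,E_{-i}).$$
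The preferences are independent, so the last term equals $I(E_i;M\mid E_{-i})$. By Theorem 1, it is at most $120\sqrt{2n\ell}\le170\sqrt{n\ell}$. ∎

### B. Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* Draw $r_i\ge1$ independent preferences for each player $i$ from her marginal under $\nu$. Let $\Lambda(r_1,\dots,r_k)$ be the probability that all $\prod_ir_i$ combinations lie in $F$. Write $\Lambda_r=\Lambda(r,\dots,r)$ and $\Lambda_0=1$. We bound $\Lambda_r/\Lambda_{r-1}$ from both sides.

*Lower bound.* Given the other players' samples, let $Y$ be the probability that one sample of player $i$ forms a profile in $F$ with every combination of theirs. Then $\Lambda=\mathbb E\,Y^{r_i}$. The quantity $(\mathbb E\,Y^a)^{1/a}$ is nondecreasing in $a$. Hence $\Lambda^{1/(r_1\cdots r_k)}$ is nondecreasing in each argument.

For $r\ge2$, put $\rho=\Lambda_{r-1}^{1/(r-1)^k}$. Then $\rho\ge\Lambda_1\ge2^{-s}$, and
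$$\Lambda_r\ge\rho^{r^k}=\Lambda_{r-1}\,\rho^{\,r^k-(r-1)^k}\ge\Lambda_{r-1}\,2^{-ksr^{k-1}}.\tag{5}$$
The outer inequality also holds for $r=1$. In both cases $\Lambda_{r-1}>0$.

*Upper bound.* Let $\eta$ be the largest measure of a subset of $F$ on which one strategy profile is an NE. Draw samples $E_i^1,\dots,E_i^r$ for each player. Let $L_i=b_i^1\cdots b_i^r$ be their merge, and let $R_i^j$ be the set of outcomes remaining before block $j$. For $\mathbf j\in[r]^k$, define
$$Z_{\mathbf j}=\big\{(E_1,\dots,E_k):\mathsf{top}_t(E_i,R_i^{j_i})=b_i^{j_i}\text{ for all }i\big\}.$$

By solvability, the rankings $(L_1,\dots,L_k)$ have an NE. Choose $j_i$ so that its outcome lies in $b_i^{j_i}$. By Lemma 1, it is an NE throughout $Z_{\mathbf j}$. Thus, for every draw of the samples, some $\mathbf j$ satisfies $\nu(F\cap Z_{\mathbf j})\le\eta$.

Now fix $\mathbf j$, and condition on all samples except the tuple $e=(E_1^{j_1},\dots,E_k^{j_k})$. Each $R_i^{j_i}$ depends only on earlier samples, so it is fixed. Consequently, $Z_{\mathbf j}$ is the cell containing $e$ in a fixed partition with at most $n^{kt}$ cells. The tuple $e$ still has law $\nu$. The conditional probability that $e\in F$ and $\nu(F\cap Z_{\mathbf j})\le\eta$ is therefore at most $\eta n^{kt}$.

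The samples on which we conditioned number $r-1$ per player. All their combinations lie in $F$ with probability $\Lambda_{r-1}$. A union bound over $\mathbf j$ gives
$$\Lambda_r\le r^k\,\Lambda_{r-1}\,\eta\,n^{kt}.$$
Comparing this with (5) proves the lemma. ∎

*Proof of Theorem 2.* Let $\nu=\prod_iP_i$, and define
$$z_s=(n\ell)^{1-1/k}s^{1/k},\qquad K_s=k(2^{k-1}+3)z_s.$$
Note that $z_s\ge\sqrt{n\ell}\ge\ell$ for $s\ge1$.

For a power of two $s\le n\ell$, put $\theta=(n\ell/s)^{1/k}\ge1$ and $t=\lceil n/\theta\rceil$. Then $r\le2\theta$, and
$$sr^{k-1}\le2^{k-1}z_s,\qquad t\ell\le2z_s,\qquad\log r\le z_s.$$
The measure in Lemma 5 is thus at least $2^{-K_s}$.

Build a list $\mathcal L_s$ of strategy profiles as follows. Let $F$ be the set of preference profiles with no NE in the current list. While $\nu(F)>2^{-s}$, append the profile given by Lemma 5. Each step removes measure at least $2^{-K_s}$ from $F$, so $|\mathcal L_s|\le2^{K_s}$.

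For the least power of two $s^*>n\ell$, let $\mathcal L_{s^*}$ contain one NE for each $k$-tuple of rankings. It has at most $2^{kn\ell}\le2^{K_{s^*}}$ entries. It contains an NE for all preferences, because an NE for $(\lambda(E_i))_i$ is an NE for $(E_i)_i$.

Given the preferences, let $S$ be the least $s$ for which $\mathcal L_s$ contains an NE, and let $\pi$ be the first such entry. By construction, $\nu(S>s)\le2^{-s}$ for every power of two $s$.

Encode $\pi$ by writing $\log S$ in unary, followed by an index of $\lceil K_S\rceil$ bits. This prefix-free description has length $O_k(z_S)$. By Jensen's inequality and Lemma 6,
$$H(\pi)\le O_k(\mathbb E_Pz_S)\le O_k\big((n\ell)^{1-1/k}(4\kappa+8)^{1/k}\big).\qquad∎$$

### C. Proof of Theorem 3

*The game.* Assume $n\ge4k$. Put $h=\lfloor(n-k-2)/k\rfloor$ and $m=kh+1$, so that $h\ge1$ and $n/2\le m\le(k+1)h$. The outcomes are the candidates $[m]$, resignation outcomes $\bot_1,\dots,\bot_k$, and a nonempty set $N$ of $n-m-k$ unreachable outcomes.

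Candidates come up in increasing order. For each candidate, the players in turn either pass or veto. A veto brings up the next candidate, and each player has $h$ vetoes. If all players pass, play moves to a sink whose outcome is the current candidate. The owner of the sink eventually terminates, by properness. If player $i$ terminates anywhere else, the outcome is $\bot_i$.

There are only $kh<m$ vetoes, so the candidates cannot run out. A non-sink state records the veto counts and whose turn it is, so there are $O_k(n^k)$ states. Backward induction shows that the game is solvable.

For $W_i\subseteq[m]$, let $E_i$ have the tiers
$$\{\bot_j:j\ne i\}\ \succ\ W_i\ \succ\ N\ \succ\ [m]\setminus W_i\ \succ\ \bot_i,$$
with distinct outcomes in one tier incomparable. Then $E_i$ and $W_i$ determine each other.

*What an equilibrium reveals.* We claim that if $\bigcap_iW_i=\emptyset$ and $\pi$ is an NE, then some player $i$ satisfies
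$$D_i(\pi)\cap W_i=\emptyset\qquad\text{and}\qquad|D_i(\pi)\cap[m]|>h.\tag{6}$$

The outcome is not $\bot_j$ for any $j$, since player $j$ would do better by never resigning. It is therefore a candidate, and this candidate lies outside some $W_i$. The NE condition implies that $D_i(\pi)$ contains no element of $W_i$ and no $\bot_j$ with $j\ne i$.

Suppose that $D_i(\pi)$ contained at most $h$ candidates. Player $i$ could then veto exactly those candidates and never resign. The resulting outcome would lie outside $D_i(\pi)$, which is impossible. This proves (6).

*The distribution.* Set
$$p=\frac1{16k(k+1)}\left(\frac{1+\kappa}{m}\right)^{1/k}.$$
Since $(1+\kappa)/m\le4$, we have $p\le1/(8k(k+1))$. We also have $mp^k\le(1+\kappa)/4$. Under $\nu$, let each candidate belong to each $W_i$ independently with probability $p$.

If $\kappa<1$, take $P=\nu$. The total correlation is zero, and $\bigcap_iW_i$ is nonempty with probability at most $mp^k\le1/2$.

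If $\kappa\ge1$, let $P$ be $\nu$ conditioned on $\bigcap_iW_i=\emptyset$. Total correlation is at most the relative entropy to any product distribution, so it is at most
$$\mathrm{KL}(P\|\nu)=-m\log(1-p^k)\le2mp^k\le\kappa.$$

Let $V_i=\bigcap_{j\ne i}W_j$. In both cases, given $W_{-i}$, the candidates outside $V_i$ belong to $W_i$ independently with probability $p$. In both cases $\mathbb E|V_i|\le mp^{k-1}\le mp$. Markov's inequality gives
$$\Pr[|V_i|>h/2]\le2(k+1)p\le\frac1{4k}.$$

*The information bound.* Let $B_i$ be the event that (6) holds for $i$ and $|V_i|\le h/2$. The estimates above give
$$\Pr\Big[\bigcup_iB_i\Big]\ge1-\frac18-\frac12-\frac14=\frac18.$$
Fix $i$ with $\Pr[B_i]\ge1/(8k)$.

Compare the true law of $(W_i,D_i(\pi),W_{-i})$ with the law in which $W_i$ is resampled given $W_{-i}$ alone. The relative entropy between them is $I(W_i;D_i(\pi)\mid W_{-i})$. Under the second law, $B_i$ requires $W_i$ to miss at least $h/2$ specified candidates outside $V_i$. Its probability is then at most $(1-p)^{h/2}\le2^{-ph/2}$.

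If an event has probabilities $a$ and $a'$ under two laws, data processing shows that their relative entropy is at least $a\log(1/a')-1$. Since $D_i(\pi)$ is a function of $\pi_{-i}$, we conclude that
$$I(E_i;\pi_{-i}\mid E_{-i})\ge\frac{ph}{16k}-1\ge\frac{(n/2)^{1-1/k}(1+\kappa)^{1/k}}{256\,k^2(k+1)^2}-1.$$
For sufficiently large $n$, this is at least $c_k\,n^{1-1/k}(1+\kappa)^{1/k}$. ∎
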